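# A Quadratic Oracle Lower Bound for Finding Influential Nodes in Decreasing Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diffusion models defined by a random graph of live edges, influence can be approximately maximized in nearly linear time. The decreasing cascade model has the same approximation guarantee, but in general no such graph. We show that it also has no such algorithm when its activation functions are given by an oracle.

Consider networks with $n$ nodes, out-degree at most $D$, and $k$ seeds, where $\mathrm{polylog}(n)\le D\le n/k$. Every constant-factor approximation needs $\tilde\Omega(n^2/k)$ oracle queries. If queried sets are built one element at a time, as in a simulation, it needs $\tilde\Omega(n^2D/k)$ steps. We give a $(1-1/e-\varepsilon)$-approximation that runs in time $\tilde O(n^2D/\varepsilon^2)$ for every $k$. For fixed $\varepsilon$ and polylogarithmic $k$, this is optimal up to logarithmic factors. For all $k$, we match the lower bound with an $O(\log n)$-approximation on acyclic networks of logarithmic depth. Under the Orthogonal Vectors conjecture, a quadratic lower bound also holds for explicitly given instances. All of our hard instances contain specially constructed nodes of large in-degree.

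## 1 Introduction

Suppose that we may hand a new product to $k$ members of a social network, and want word of mouth to carry it to as many others as possible. The obvious way to compare candidates is to simulate the cascade that each would start. There are $n$ candidates, and one simulation can touch the whole network, so this takes at least quadratic time. On a large network, it matters a great deal whether that cost can be avoided.

For the *triggering models* of Kempe, Kleinberg and Tardos [1], it can. In these models, a cascade is the set of nodes reachable from the seeds in a random graph. One backward search from a random node therefore evaluates all candidates at once. Borgs et al. [2] used this to obtain a $(1-1/e-\varepsilon)$-approximation for independent cascades in time $\tilde O(k(m+n)/\varepsilon^2)$, where $m$ is the number of edges. Tang, Xiao and Shi [3] extended the method to triggering models, and Seddighin [4] and Zhang [5] recently removed the factor $k$.

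The approximation guarantee holds much more generally. Kempe, Kleinberg and Tardos [6] proved it for the *decreasing cascade model*, in which people tire of repeated recommendations. Mossel and Roch [7] proved it for all submodular threshold models. However, a five-node example in [6] shows that decreasing cascades need not come from any distribution over graphs, and the running times known for these general models have remained at least quadratic. Sadeh, Cohen and Kaplan [8] reduced the number of simulations. Spaeh et al. [9] reduced it further, and point to scalable algorithms for general models as a continuing challenge. Their general algorithm evaluates every candidate separately, with a bound on the number of simulations that is quadratic in $k$. Chen [10] represents general threshold models by *signed* distributions over graphs, and asks whether this has algorithmic consequences.

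On the other side, Borgs et al. [2] proved a linear lower bound, and Peng [11] proved conditional lower bounds for networks that change over time. We know of no earlier superlinear lower bound for the static problem at a constant ratio below $1-1/e$.

In this paper, we show that the missing random graph is a real computational obstacle. With oracle access to the model and a small budget, the best possible running time is essentially that of one full simulation per candidate. Moreover, an algorithm restricted to nearly linear time must lose a factor polynomial in $n$.

### 1.1 The Model and the Cost of Consulting It

The network is a directed graph on a set $V$ of $n$ nodes, with out-degrees at most $D$. A newly active node $u$ makes one attempt on each inactive out-neighbor $v$. The attempt succeeds with probability $p_v(u,S)$, where $S$ is the set of nodes whose attempts on $v$ have already failed. In a *decreasing cascade*, $p_v(u,S)$ is non-increasing in $S$, and the *activation function*

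$$f_v(\{u_1,\dots,u_r\})=1-\prod_{i=1}^r\bigl(1-p_v(u_i,\{u_1,\dots,u_{i-1}\})\bigr)$$

does not depend on the order of the $u_i$. Equivalently [6], each node draws an independent uniform threshold in $(0,1]$, and becomes active once $f_v$ of its active in-neighbors reaches it. These $f_v$ are monotone and submodular. A *submodular threshold model* allows any monotone submodular $f_v$ with values in $[0,1]$ and $f_v(\emptyset)=0$.

We write $\varphi(A)$ for the final active set from seeds $A$, and $\sigma(A)=\mathrm E|\varphi(A)|$. Let $A^*$ be a best set of $k$ seeds, and let $\mathrm{OPT}=\sigma(A^*)\ge k$. We use three facts from [6, 7].

- **(F1)** In a submodular threshold model, $\sigma$ is monotone and submodular, and hence subadditive.
- **(F2)** Seeds may be added one after another without changing the distribution of the final set. If the process has stopped with active set $B$, further seeds start a *residual process* on $V\setminus B$, with activation functions $(f_v(B\cup S)-f_v(B))/(1-f_v(B))$. This is a model of the same kind. We write $\rho_B(A)$ for its expected size from seeds $A\setminus B$.
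- **(F3)** In a decreasing cascade, the residual activation functions are non-increasing in $B$. Using equal thresholds, the size of a residual cascade is therefore stochastically non-increasing in $B$.

An algorithm knows the graph, and consults the activation functions through an oracle. We count its work in two ways.

A *query* names a node $v$ and an arbitrary set $S$, and returns $f_v(S)$. Two queries determine $p_v(u,S)$.

A *step* is a query whose set is built incrementally. The algorithm initially holds the pairs $(v,\emptyset)$. In one step, it takes any pair $(v,S)$ that it holds, adds or removes one element, and receives the new pair and its value. It keeps all old pairs. Simulating one activation attempt takes one step, and writing out a set $S$ takes $|S|$ steps.

Our lower bounds charge for nothing else. Our upper bounds also charge for all other computation, with unit-cost arithmetic and random numbers. The *depth* of an acyclic network is the largest number of nodes on a path. Logarithms are binary, and $\tilde O,\tilde\Omega$ hide polylogarithmic factors.

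## 2 The Running Time of Influence Maximization

The following lower bound is our main theorem.

**Theorem 1.** *There is a constant $C$ with the following property. Let $n\ge4$, $\alpha\ge2$, $\ell=(\alpha\log n)^C$, and $\ell\le D\le n/k$. Suppose that a randomized algorithm returns at most $k$ seeds $A$ with $\mathrm E\,\sigma(A)\ge\mathrm{OPT}/\alpha$ on every acyclic decreasing cascade with $n$ nodes, depth $O(\log n)$, and out-degree at most $D$. Then, in the worst case:*

1. *it makes at least $n^2/(k\ell)$ queries;*
2. *if it works by steps, it takes at least $n^2D/(k\ell)$ steps.*

For instance, take $k=1$, $\alpha=n^c$ for a small constant $c>0$, and $D=\lceil\ell\rceil$. The network then has $m\le n^{1+O(c)}$ edges, and even $(m+n)^{3/2}$ queries do not suffice to find a node whose influence is within a factor $n^c$ of the best.

The matching upper bound comes from Algorithm 1, which is given a guess $g$ for $\mathrm{OPT}$. It combines the random candidates of Mirzasoleiman et al. [12] with the reuse of simulations, which is familiar from live-edge models [13]. Fixed thresholds do not give a submodular function, so each candidate continues the stored simulations with its own fresh coins.

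**Algorithm 1.** Greedy with stored simulations

1. Start with $A=\emptyset$ and $R=\Theta(kn\log(n/\varepsilon)/(\varepsilon^2g))$ simulations in which no node is active.
2. Repeat $k$ times:
   - Draw $\lceil(n/k)\ln(1/\varepsilon)\rceil$ independent uniform candidates.
   - For each distinct candidate, target it in all $R$ simulations, record the resulting cascades, and undo them.
   - Add to $A$ the candidate that activated the most nodes in total, and restore its recorded cascades.
3. Abort if at any moment the simulations contain more than $3gR$ active nodes in total.

**Theorem 2.** *For every submodular threshold model, every $k$, and $0<\varepsilon<1/2$, one can find at most $k$ seeds $A$ with $\mathrm E\,\sigma(A)\ge(1-1/e-\varepsilon)\mathrm{OPT}$, working by steps, in expected time $O(n^2D\varepsilon^{-2}\log^3(n/\varepsilon))$.*

For fixed $\varepsilon$, the two theorems agree up to logarithmic factors when $k$ and $\alpha$ are polylogarithmic. They agree up to $n^{o(1)}$ when $k$ and $\alpha$ are $n^{o(1)}$. The factor $1/k$ in Theorem 1 is also necessary, as the next theorem shows with $\tau=O(\log n)$.

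**Theorem 3.** *For acyclic decreasing cascades of depth $\tau$, one can find at most $k$ seeds $A$ with $\mathrm E\,\sigma(A)=\Omega(\mathrm{OPT}/\tau)$, working by steps, in expected time $\tilde O(\tau n^2D/k)$.*

Theorem 1 follows from a construction that hides a single influential node.

**Theorem 4.** *Let $t\ge128$ and $s\ge1$ be integers, and put $w=2t^4$ and $t_1=2wt$. Let $q$ be a prime and $M$ a positive multiple of $wq^2s$, with $q\ge t_1^4\log M$. There is a distribution over decreasing cascades on a fixed acyclic graph with $4M$ nodes, depth $O(\log M)$, and out-degree at most $q^2s+2$. Each instance has a special node $a^*$, and:*

1. *$\sigma(\{a^*\})\ge M/2$, while $\sigma(\{v\})\le8M/t$ for all $v\ne a^*$.*
2. *An algorithm that makes at most $M^2/q$ queries, or takes at most $M^2s/q$ steps, and outputs at most $t$ nodes, outputs $a^*$ with probability at most $2/t$.*

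*Proof of Theorem 1.* Put $t=\lceil128\alpha\rceil$. Let $q$ be the least prime that is at least $t_1^4\log n$, and let $s=\lfloor D/(4wq^2)\rfloor$. For large $C$ we have $s\ge1$. Let $M$ be the largest multiple of $wq^2s$ that is at most $n/(4k)$. Since $wq^2s\le D/4\le n/(4k)$, we have $M\ge n/(8k)$.

Take $k$ independent, disjoint instances from Theorem 4, and add isolated nodes to reach $n$ nodes. Then $\mathrm{OPT}\ge kM/2$.

Let $T_0$ be the bound on queries, or on steps, in Theorem 4. Suppose that the algorithm uses at most $kT_0/t$ in total. It exceeds $T_0$ on at most $k/t$ copies, and it places more than $t$ seeds in at most $k/t$ copies. For any fixed copy, the probability that it respects both limits there and finds the special node is at most $2/t$. Indeed, an algorithm for one copy can generate the other copies itself, and give up when a limit is exceeded.

The expected number of special nodes found is therefore at most $4k/t$. By (F1),

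$$\mathrm E\,\sigma(A)\le k\cdot\frac{8M}t+\frac{4k}t\cdot4M\le\frac{48}t\,\mathrm{OPT}<\frac{\mathrm{OPT}}\alpha .$$

Finally, $t,w,q$ are all $(\alpha\log n)^{O(1)}$, so $kT_0/t$ is at least the claimed bound. ∎

**Remark.** Query lower bounds for submodular maximization count evaluations of $\sigma$, and for $k=1$ they cannot exceed $n$. We must show that each evaluation is expensive, and also that work done for one candidate helps few others. The second property is exactly what fails in triggering models.

Section 3 constructs the activation functions that we need, and Section 4 proves Theorem 4. The algorithms are analyzed in Section 5. Section 6 gives two further lower bounds.

## 3 Nodes That Ignore Familiar Crowds

We want a node that is hard to convince when approached by certain listed sets of neighbors, and easy to convince otherwise. The following construction is adapted from the matroids that Balcan and Harvey [14] used in lower bounds for learning. We include the proof, because we also need to control what one query reveals.

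For an integer $t\ge128$, a *$t$-code* is a family $(X_a)_{a\in I}$ of sets of a common size $L\ge4t$, any two of which share at most $L/t^4$ elements. Write $\beta=L/t$ and $X(J)=\bigcup_{a\in J}X_a$. For a set $H\subseteq I$ of *ignored* indices, define

$$\gamma(S,J)=|S\cup X(J)|-|J|(L-\beta),$$

$$r_H(S)=\min\Bigl\{\frac L2,\ \min_{J\subseteq H,\ |J|\le t}\gamma(S,J)\Bigr\},\qquad f_H(S)=1-e^{-2r_H(S)/L}.$$

We say that $S$ *resembles* $a$ if $|S|\le(t+1)L$ and $|S\cap X_a|\ge\beta/2$.

**Lemma 1.** *For every $t$-code and every $H\subseteq I$:*

1. *$f_H$ is the activation function of a node in a decreasing cascade.*
2. *$f_H(S)\le2|S|/L$. If $a\in H$, then $f_H(S)\le2/t+2|S\setminus X_a|/L$.*
3. *If $a\notin H$ and $|S\cap X_a|\ge L/2$, then $f_H(S)=1-1/e$.*
4. *If $S$ does not resemble $a$, then $f_H(S)=f_{H\setminus\{a\}}(S)$.*

*Proof.* For $|J|\le2t$, we have $|X(J)|\ge|J|L-\binom{|J|}2L/t^4\ge|J|(L-\beta/2)$. Hence

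$$\gamma(S,J)\ge|J|\beta/2+|S\setminus X(J)|.\tag{1}$$

In particular $r_H(\emptyset)=0$. The function $r_H$ is clearly monotone.

To see that it is submodular, take sets $S,S'$. If $r_H(S)=L/2$, then $r_H(S\cup S')=r_H(S)$, and the submodular inequality follows from monotonicity. The same holds for $S'$. Otherwise, let $J,J'$ attain the two minima. As a function of the pair $(S,J)$, $\gamma$ is a coverage function minus an additive function. Therefore

$$r_H(S)+r_H(S')\ge\gamma(S\cup S',J\cup J')+\gamma(S\cap S',J\cap J').$$

The last term is at least $r_H(S\cap S')$. The term before it is at least $r_H(S\cup S')$: by definition if $|J\cup J'|\le t$, and otherwise because (1) makes it at least $L/2$.

The success probabilities that correspond to $f_H$ are

$$p(u,S)=1-\exp\bigl(-2(r_H(S\cup\{u\})-r_H(S))/L\bigr).$$

They are order-independent, and by submodularity they are non-increasing in $S$. This proves Part 1.

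For Part 2, take $J=\emptyset$ or $J=\{a\}$, and use $1-e^{-x}\le x$.

For Part 3, every admissible $J$ has $|S\setminus X(J)|\ge L/2-|J|L/t^4$. Then (1) gives $\gamma(S,J)\ge L/2$.

For Part 4, if $|S|>(t+1)L$, then $\gamma(S,J)>L$ for all admissible $J$, so $H$ is irrelevant. Otherwise $|S\cap X_a|<\beta/2$, and every admissible $J$ containing $a$ satisfies

$$\gamma(S,J)-\gamma(S,J\setminus\{a\})\ge\beta-|S\cap X_a|-tL/t^4>0 .$$

Thus no minimizing $J$ contains $a$. ∎

By Part 4, a query gives information only about the indices that it resembles. There are few of these, and reaching them by steps is slow.

**Lemma 2.** *For a $t$-code, every set resembles fewer than $16t^2$ indices. The sets produced by $T$ steps at one node resemble at most $128t^3T/L$ indices altogether.*

*Proof.* We claim that a set $S$ with $|S|\le(t+2)L$ has $|S\cap X_a|\ge\beta/4$ for fewer than $K=16t^2$ indices. Otherwise, inclusion–exclusion over $K$ of them gives

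$$|S|\ge K\beta/4-K^2L/(2t^4)=4tL-128L\ge3tL,$$

a contradiction. This implies the first statement.

The $T$ steps form a tree rooted at the empty set, in which adjacent sets differ in one element. Put $h=\lfloor\beta/4\rfloor\ge\beta/8$. Classify the non-root vertices by their distance from the root modulo $h$, and mark a class with at most $T/h$ vertices.

A set that resembles $a$ has at least $\beta/2$ elements, so it is at distance at least $h$ from the root. It is therefore within distance less than $h$ of a marked set $S$. That set satisfies $|S|\le(t+2)L$ and $|S\cap X_a|\ge\beta/4$. By the claim, at most $KT/h\le128t^3T/L$ indices arise in this way. ∎

## 4 Proof of Theorem 4

We use the nodes of Section 3 in two layers. The first layer translates each candidate into a secret random set, which can be learned only one element at a time. The second layer ignores the sets of all candidates except $a^*$. It reveals nothing about a candidate until it is shown a substantial part of that candidate's set.

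**The graph.** There are $M$ *sources*. Give each source $a$ a distinct polynomial $P_a$ over $\mathbb F_q$ of degree at most $\log M$, and define

$$Y_a=\{(x,P_a(x),i):x\in\mathbb F_q,\ 1\le i\le s\}.$$

These sets have size $qs$, and any two share at most $s\log M\le qs/t_1^4$ elements. They form a $t_1$-code. The remaining nodes are as follows.

- There are $M$ *relays*, arranged in $M/(q^2s)$ *banks*. Each bank is a copy of $\mathbb F_q^2\times\{1,\dots,s\}$. For each $(x,y)$, the $M/q^2$ relays labeled $(x,y,\cdot)$ in all banks are joined in a balanced binary out-tree. Source $a$ has an edge to the root of tree $(x,P_a(x))$ for each $x$.
- There are $M$ *listeners*, $q^2s$ for each bank. The in-neighbors of a listener are the relays of its bank.
- There are $t$ *judges*. The in-neighbors of a judge are all listeners. Each judge is the root of its own balanced binary out-tree with $M/t$ nodes.

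Attempts on relays, and on non-root nodes of the judges' trees, always succeed. The size, depth and degree bounds are immediate. Source $a$ activates exactly the set $Y_a$ in every bank, which is $M/q$ relays in all.

**The hidden functions.** Divide the listeners into $L=M/w$ *groups* of size $w$. For each source $a$, form $X_a$ by choosing one listener from each group, independently and uniformly. Independently, choose a uniform source $a^*$.

- Listener $j$ uses the function of Section 3 for the $t_1$-code $(Y_a)$. It ignores the sources $a$ with $j\notin X_a$.
- Every judge uses the function of Section 3 for the family $(X_a)$, with parameter $t$. It ignores all sources except $a^*$.

Let $\mathcal G$ be the event that $(X_a)$ is a $t$-code. Each pairwise intersection has a binomial size with mean $L/(2t^4)$. Since $L\ge q^2\ge t^{40}\log^2M$, Chernoff's bound gives

$$\Pr[\text{not }\mathcal G]\le M^2e^{-L/(6t^4)}\le1/M .$$

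The distribution in the theorem is this one conditioned on $\mathcal G$. By Lemma 1, its instances are decreasing cascades.

**The influence of each node.** Suppose that source $a$ is targeted. The listeners become active independently. By Lemma 1, those in $X_a$ do so with probability $1-1/e$, and the others with probability at most $2/t_1$. The expected number of active listeners outside $X_a$ is thus at most $2M/t_1=L/t$.

If $a\ne a^*$, Part 2 of Lemma 1 shows that each judge becomes active with probability at most $4/t$. Hence

$$\sigma(\{a\})\le1+M/q+L+L/t+4M/t\le8M/t .$$

If $a=a^*$, then by Chebyshev's inequality at least $L/2$ members of $X_a$ become active with probability at least $0.9$. Part 3 of Lemma 1 gives $\sigma(\{a^*\})\ge0.9(1-1/e)M\ge M/2$.

A targeted relay activates at most $M/q^2$ relays, and at most $s$ in each bank. Each listener then becomes active with probability at most $2/q$. So a targeted relay, or a targeted listener, leads to at most $L/t$ active listeners in expectation. It activates each judge with probability at most $2/t$, and has influence at most $8M/t$. A node in a judge's tree has influence at most $M/t$. This proves Part 1.

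**Finding the special node.** We may assume that the algorithm is deterministic, and that it stops at its budget whatever answers it receives. We work with the unconditioned distribution until the last line.

In the *null run*, listener queries are answered correctly, but judge queries are answered as if all sources were ignored. This run is independent of $a^*$. We say that it *probes* the pair $(a,j)$ if it queries listener $j$ at a set that resembles $a$ in the code $(Y_a)$. It *exposes* $a$ if it queries a judge at a set that resembles $a$ in the family $(X_a)$.

By Lemma 2, $M^2/q$ queries probe at most $16t_1^2M^2/q$ pairs. Likewise, $M^2s/q$ steps probe at most $128t_1^3M^2/q^2$ pairs, which is no larger. In both cases, the number of probed pairs is at most

$$\frac{16M^2}{t_1^2}=\frac{4ML}{wt^2}\le\frac Mt\cdot\frac L{8t}.$$

Call a source *heavy* if it occurs in more than $L/(8t)$ probed pairs. At most $M/t$ sources are heavy.

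**Lemma 3.** *For each source $a$, the probability that $\mathcal G$ holds, $a$ is exposed, and $a$ is not heavy is at most $1/M$.*

*Proof.* Fix all $X_b$ with $b\ne a$. Consider a modified run in which judge queries are answered by the formula for $f_H$, where $H$ consists of all sources except $a$. These answers do not involve $X_a$. On $\mathcal G$, Part 4 of Lemma 1 shows that the modified run and the null run make the same queries, up to and including the first one that exposes $a$.

In the modified run, whenever $(a,j)$ is probed, disclose which member of $j$'s group lies in $X_a$. By Part 4 again, this time for the listeners, every answer is determined by the fixed sets and the disclosed choices. Given the history, the undisclosed choices are therefore independent and uniform.

Consider a judge query $S$ with $|S|\le(t+1)L$, made when at most $L/(8t)$ groups have been disclosed. To resemble $a$, it must contain at least $3L/(8t)$ undisclosed members of $X_a$. Their number is a sum of independent indicators, with mean at most $|S|/w\le L/t^3$. The required number is more than six times this mean, so Chernoff's bound gives probability at most $2^{-3L/(8t)}\le M^{-4}$. There are at most $M^3$ queries, and a union bound finishes the proof. ∎

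On $\mathcal G$, the real run coincides with the null run unless the latter exposes $a^*$. So if the algorithm outputs $a^*$, then in the null run $a^*$ is heavy, or is exposed without being heavy, or is among the at most $t$ outputs. Since $a^*$ is uniform and independent of the null run and of $\mathcal G$,

$$\Pr[a^*\text{ is output}\mid\mathcal G]\le\frac{1/t+1/M+t/M}{1-1/M}\le\frac2t .$$

This proves Part 2. ∎

## 5 Proofs of Theorems 2 and 3

Both algorithms try all guesses $g\in\{k,2k,4k,\dots\}$ with $g\le n$. One guess is *right*, in the sense that $g\le\mathrm{OPT}<2g$.

To choose among the outputs, we simulate each until its cascade sizes sum to $\Theta(n\varepsilon^{-2}\log(n/\varepsilon))$, with a constant $\varepsilon$ in the case of Theorem 3. By the stopping rule of Dagum et al. [15], this estimates its influence within a factor $1\pm\varepsilon$, except with probability $\varepsilon/n$. It takes time $O(nD\varepsilon^{-2}\log(n/\varepsilon))$ per output. It therefore suffices to bound the time for every guess, and the quality for the right one.

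*Proof of Theorem 2.* For each simulation and inactive node $v$, we store the oracle pair for the set of active in-neighbors of $v$. An attempt, and its reversal, then take constant time.

Let $c$ be the number of candidates per iteration. An iteration whose winner activates $x$ nodes in total costs $O(cD(R+x))$. The numbers $x$ sum to at most $3gR$, and an aborted iteration costs $O(cDgR)$. Since $g\ge k$, one guess costs

$$O(nR+cDgR)=O\bigl(n^2D\varepsilon^{-2}\log^2(n/\varepsilon)\bigr).$$

Now let $g$ be right. Assign independent coins in advance to every combination of simulation, iteration and node. Each sequence $\pi$ of seeds then determines $R$ independent active sets, which by (F2) are distributed as $\varphi(\pi)$. Let $b(\pi)$ be their average size, and let $\pi a$ denote $\pi$ followed by $a$. We claim that, with probability at least $1-\varepsilon$, all sequences of length at most $k$ satisfy (2), and all shorter ones satisfy (3):

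$$|b(\pi)-\sigma(\pi)|\le\varepsilon\,\mathrm{OPT},\tag{2}$$

$$\sum_{a\in A^*}\bigl(b(\pi a)-b(\pi)\bigr)\ge(1-\varepsilon)\mathrm{OPT}-\sigma(\pi).\tag{3}$$

Fix $\pi$. The size of one active set lies in $[0,n]$ and has variance at most $n\,\mathrm{OPT}$. By Bernstein's inequality, (2) fails with probability at most $2\exp(-R\varepsilon^2\mathrm{OPT}/(3n))$.

For (3), consider one simulation with active set $B$. Let $Z$ be the sum of the sizes of its continuations from the members of $A^*$. Given $B$, these sizes are independent and at most $n$. By (F1), $\mathrm E[Z\mid B]\ge\rho_B(A^*)$.

Multiply $Z$ by a factor at most $1$, depending only on $B$, to obtain $Z'$ with $\mathrm E[Z'\mid B]=\rho_B(A^*)$. Then $\mathrm{Var}(Z'\mid B)\le n\rho_B(A^*)$. Moreover,

$$\mathrm E Z'=\sigma(\pi\cup A^*)-\sigma(\pi)\in[\mathrm{OPT}-\sigma(\pi),\ \mathrm{OPT}].$$

It follows that $\mathrm E Z'^2\le2n\,\mathrm{OPT}$. The average of $R$ independent copies of a nonnegative variable $Z'$ falls $\delta$ below its mean with probability at most $\exp(-R\delta^2/(2\,\mathrm EZ'^2))$; this follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Thus (3) fails with probability at most $\exp(-R\varepsilon^2\mathrm{OPT}/(4n))$. A union bound over at most $2n^k$ sequences proves the claim.

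Fix coins for which the claim holds. By (2), the algorithm does not abort. In each iteration, some candidate lies in $A^*$ with probability at least $1-\varepsilon$, and the first such candidate is uniform in $A^*$. By (2) and (3), the expected increase of $b$ is at least

$$\frac{1-\varepsilon}k\bigl((1-2\varepsilon)\mathrm{OPT}-b(\pi)\bigr).$$

After $k$ iterations, $\mathrm E\,b\ge(1-e^{-(1-\varepsilon)})(1-2\varepsilon)\mathrm{OPT}$. Applying (2) once more, and rescaling $\varepsilon$ by a constant, proves the theorem. ∎

For Theorem 3, we cut off the simulation of each candidate after about $\mathrm{OPT}/k$ activations. Fix a cutoff $z$, and let

$$\lambda_A(u)=\Pr\bigl[\,|\varphi(A\cup\{u\})\setminus\varphi(A)|\ge z\,\bigr],$$

where both cascades use the same thresholds. By (F2) and (F3), $\lambda_A(u)$ is non-increasing in $A$. The next lemma says when we may stop adding seeds. It combines a variance bound of the kind proved in [8] with a comparison to an adaptive policy, in the spirit of [16].

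**Lemma 4.** *In an acyclic decreasing cascade of depth $\tau$, put $\theta=1/(4\tau+4)$. If $\lambda_A(u)\le\theta$ for all $u$, then $\mathrm{OPT}/4\le\tau\sigma(A)+kz$.*

*Proof.* Divide the nodes into $\tau$ levels according to the length of the longest path ending at them. Every edge leads to a later level. We begin with two estimates.

First, let $W$ be a sample of $\varphi(A)$, and let $W_j$ be its part in level $j$. The later thresholds are independent of $W_j$, so $\mathrm E\,\sigma(W_j)\le\sigma(A)$. By (F1), $\mathrm E\,\sigma(W)\le\tau\sigma(A)$.

Second, if $u$ maximizes $\mu=\sigma(\{u\})$, then

$$\mathrm E|\varphi(\{u\})|^2\le(\tau+1)\mu^2.\tag{4}$$

To see this, reveal the levels in order. Given the earlier levels, let $G(X)$ be the expected final size if $X$ is the active part of the current level. By (F1), $G$ is monotone and submodular, with marginal values at most $\mu$. The members of $X$ are chosen independently, so the Efron–Stein inequality gives

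$$\mathrm{Var}\,G(X)\le\mu\,\mathrm E\sum_{v\in X}\bigl(G(X)-G(X\setminus\{v\})\bigr)\le\mu\,\mathrm E\,G(X).$$

Summing over the levels bounds the total variance by $\tau\mu^2$, which is (4).

Now consider a policy that observes the cascade. Starting from $B_0=\emptyset$, it repeatedly targets a node $a_i$ that maximizes $\mu_i=\rho_{B_{i-1}}(\{a_i\})$, and obtains the active set $B_i$. By (F1), $\mathrm E\mu_i\ge(\mathrm{OPT}-\mathrm E|B_{i-1}|)/k$. Hence its value satisfies

$$U:=\mathrm E|B_k|=\sum_{i=1}^k\mathrm E\mu_i\ge(1-1/e)\mathrm{OPT}\ge\mathrm{OPT}/2 .$$

Draw $W$ independently of this process. Using the policy's thresholds, let $B_i^+$ be the final set from $W\cup\{a_1,\dots,a_i\}$. Condition on the policy's history before step $i$. The increment $|B_i^+\setminus B_{i-1}^+|$ is the size of a residual cascade from $a_i$ at the set $B^+_{i-1}$, which contains both $B_{i-1}$ and $W$.

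By (F3), and by (4) applied to the residual process at $B_{i-1}$, this increment has second moment at most $(\tau+1)\mu_i^2$. By (F3) and the independence of $W$, it reaches $z$ with probability at most $\theta$. By the Cauchy–Schwarz inequality, its mean is at most $z+\mu_i/2$. Therefore

$$U\le\mathrm E|B_k^+|\le\tau\sigma(A)+kz+U/2,$$

and the lemma follows. ∎

*Proof of Theorem 3.* Put $z=g/(8k)$. With $O(\tau\log n)$ fresh simulations of $A$, we can *test* all nodes, continuing each simulation from each node for at most $\lceil z\rceil$ activations. With high probability, nodes with $\lambda_A(u)\ge\theta$ pass, and nodes with $\lambda_A(u)<\theta/2$ fail. This takes time $\tilde O(\tau n\lceil z\rceil D)=\tilde O(\tau n^2D/k)$. We analyze error-free tests, which agree with the real ones except with probability $n^{-2}$.

We add random prefixes and filter, as in [9, 17]. Start with $A=\emptyset$ and a pool $P=V$. In one phase, draw $u_1,u_2,\dots$ independently and uniformly from $P$. For $j=0,1,2,4,\dots$, test $P$ against $A\cup\{u_1,\dots,u_j\}$. At the first $j$ for which at most half of $P$ passes, add these $j$ draws to $A$, and replace $P$ by the nodes that passed. Stop when $P$ is empty, or as soon as there have been $k$ draws in total, and output all draws. There are $O(\log n)$ phases with $O(\log n)$ tests each, which gives the time bound.

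Call a draw *useful* if, just before it, at least half of the pool has $\lambda\ge\theta/2$ with respect to all earlier draws. A useful draw increases $\sigma$ by at least $z\theta/4$ in conditional expectation. Once this condition fails in a phase, it continues to fail, and the next test ends the phase. So at least half of all draws are useful, and

$$\mathrm E\,\sigma(A)\ge\frac{z\theta}8\,\mathrm E[\text{number of draws}].$$

Let $g$ be right. If there are $k$ draws with probability at least $1/2$, this bound is $\Omega(\mathrm{OPT}/\tau)$. Otherwise the pool becomes empty with probability at least $1/2$. In that event, every node has failed a test against a subset of $A$. Lemma 4 applies, and $kz\le\mathrm{OPT}/8$ gives $\sigma(A)\ge\mathrm{OPT}/(8\tau)$. ∎

## 6 Explicit Instances and Higher-Order Submodularity

One might hope to escape the lower bound by reading the activation functions instead of querying them, or by assuming more than submodularity. We address both possibilities for $k=1$, using a simpler network.

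Fix a constant $t\ge128$, a prime $q=\Theta(\log M)$ with $q\ge t^4\log M$, and let $M$ be a multiple of $tq^2$. Use the graph of Section 4 with a single bank, so that $s=M/q^2$. Delete the listeners, and make all relays in-neighbors of every judge. This *short network* has $n=3M$ nodes and $O(n\log n)$ edges. Its sets $Y_a$ form a $t$-code with $L=M/q$.

The *Orthogonal Vectors conjecture* concerns two lists of $M$ binary vectors of dimension $O(\log^2M)$. It states that, for every $\delta>0$, no randomized algorithm decides in time $O(M^{2-\delta})$ whether some vector of the first list is orthogonal to some vector of the second. It follows from the randomized Strong Exponential Time Hypothesis [18].

**Theorem 5.** *Assume the Orthogonal Vectors conjecture, and fix $\alpha\ge1$ and $\delta>0$. No $O(n^{2-\delta})$-time algorithm finds a node $v$ with $\mathrm E\,\sigma(\{v\})\ge\mathrm{OPT}/\alpha$ in decreasing cascades with $k=1$. This holds even if the whole instance is given by $\tilde O(n)$ bits, from which $-\ln(1-f_v(S))$ can be computed in time nearly linear in the in-degree of $v$.*

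*Proof.* Take the short network with $t=\lceil128\alpha\rceil$, duplicating vectors to make $M$ a suitable multiple. Identify the sources with the first list. Let $H$ be the set of sources orthogonal to no vector of the second list, and give the judges the function $f_H$ for the code $(Y_a)$.

To evaluate $r_H(S)$, count the elements of $S$ in each relay tree. This identifies the sources that $S$ resembles in time $O(Mq)$. By Lemma 2 there are $O(1)$ of them, and each can be tested for membership in $H$ in time $\tilde O(M)$. By Part 4 of Lemma 1, only the $O(1)$ sets $J$ formed from these sources need to be examined.

By Lemma 1, a source outside $H$ has influence at least $M/2$, and every other node has influence at most $4M/t$. If an orthogonal pair exists, an $\alpha$-approximation must therefore output a source outside $H$ with probability $\Omega(1/\alpha)$. We can check its output in time $\tilde O(M)$. Thus $O(\alpha)$ repetitions decide the Orthogonal Vectors instance. ∎

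A set function is *alternating of order $r$* if its $j$-th differences, taken along distinct elements, are nonnegative for odd $j\le r$ and nonpositive for even $j\le r$. Order 2 means monotone and submodular, and triggering models are those that alternate at every order. Chen [10] shows that each order passes from the functions $f_v$ to $\sigma$. With samples of triggering sets, backward search finds an almost best single node in nearly linear time. No finite order gives such an algorithm in the step model.

**Theorem 6.** *For every $r$ there is a $\delta>0$ with the following property. For $k=1$, finding a node $v$ with $\mathrm E\,\sigma(\{v\})\ge(1-\delta)\mathrm{OPT}$ takes $\Omega(n^2/\log n)$ steps, even in decreasing cascades with $O(n\log n)$ edges whose activation functions all alternate of order $r$.*

*Proof.* Take the short network with $t=128$, and a uniform source $a^*$. We hide $a^*$ by a smooth perturbation, a device familiar from oracle lower bounds such as [19]. Let $\psi\ge0$ be a smooth function supported in $[1/2,2]^2$, with $\psi(1,1)=1$. Give every judge the function

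$$f(S)=F\Bigl(\frac{|S\cap Y_{a^*}|}L,\frac{|S|}L\Bigr),\qquad F(x,y)=\frac{1-e^{-y}}2+\eta\,\psi(x,y).$$

Adding an element moves $(x,y)$ in direction $(1,1)$ or $(0,1)$. For $\eta=0$, every $j$-th derivative of $F$ in these directions equals $(-1)^{j+1}e^{-y}/2$. Every second derivative of $-\ln(1-F)$ in these directions is strictly negative.

Since $\psi$ has compact support, these signs persist up to order $\max(r,2)$ for some $\eta>0$ that depends only on $r$. Differences are integrals of derivatives. Hence $f$ alternates of order $r$, and $-\ln(1-f)$ is monotone and submodular. As in Lemma 1, this gives a decreasing cascade. Nodes on which every attempt succeeds alternate at all orders.

The influence of $a^*$ exceeds that of every other node by at least $\eta M$. The perturbation vanishes on sets that do not resemble $a^*$. By Lemma 2, a run of at most $ML/(512t^3)$ steps against the unperturbed function resembles at most $M/4$ sources. An algorithm with this budget therefore outputs $a^*$ with probability at most $1/4+1/M\le1/2$. It loses at least $\eta M/2\ge(\eta/6)\mathrm{OPT}$ in expectation. Take $\delta=\eta/7$, and note that $ML=\Omega(n^2/\log n)$. ∎

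## 7 Conclusions

Decreasing cascades and independent cascades allow the same approximation ratio, but not the same running time. For small budgets, we have determined the cost of influence maximization in the step model up to logarithmic factors. The proof rests on activation functions for which one query is informative about only a few candidates.

Two questions remain. First, for polynomially large $k$ and the ratio $1-1/e-\varepsilon$, our bounds differ by a factor of about $k$. Theorem 3 closes this gap only for a logarithmic ratio on shallow acyclic networks.

Second, our lower bounds use nodes of large in-degree that react to the identities of their active neighbors. They do not apply when in-degrees are bounded, or when success probabilities depend only on the number of earlier attempts, as in the example of [6]. We do not know whether such cascades, run to completion, admit a nearly linear algorithm.

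## References

1. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: Proc. KDD (2003)
2. Borgs, C., Brautbar, M., Chayes, J., Lucier, B.: Maximizing social influence in nearly optimal time. In: Proc. SODA (2014); revised version arXiv:1212.0884
3. Tang, Y., Xiao, X., Shi, Y.: Influence maximization: Near-optimal time complexity meets practical efficiency. In: Proc. SIGMOD (2014)
4. Seddighin, S.: Maximizing social influence in almost linear time. arXiv:2609.36236 (2026)
5. Zhang, Z.: Budget-independent influence maximization in nearly linear time. arXiv:2609.23604 (2026)
6. Kempe, D., Kleinberg, J., Tardos, É.: Influential nodes in a diffusion model for social networks. In: Proc. ICALP (2005) 1127–1138
7. Mossel, E., Roch, S.: Submodularity of influence in social networks: From local to global. SIAM J. Comput. **39** (2010) 2176–2188
8. Sadeh, G., Cohen, E., Kaplan, H.: Sample complexity bounds for influence maximization. In: Proc. ITCS (2020)
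9. Spaeh, F., Haris, T., Ene, A., Nguyen, H.L.: Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241 (2026)
10. Chen, W.: The local-to-global AD-k conjecture is resolved. arXiv:2609.16663 (2026)
11. Peng, B.: Dynamic influence maximization. In: Proc. NeurIPS (2021)
12. Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondrák, J., Krause, A.: Lazier than lazy greedy. In: Proc. AAAI (2015)
13. Cheng, S., Shen, H., Huang, J., Zhang, G., Cheng, X.: StaticGreedy: Solving the scalability-accuracy dilemma in influence maximization. In: Proc. CIKM (2013)
14. Balcan, M.F., Harvey, N.J.A.: Learning submodular functions. In: Proc. STOC (2011)
15. Dagum, P., Karp, R., Luby, M., Ross, S.: An optimal algorithm for Monte Carlo estimation. SIAM J. Comput. **29** (2000) 1484–1496
16. Peng, B., Chen, W.: Adaptive influence maximization with myopic feedback. In: Proc. NeurIPS (2019)
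17. Balkanski, E., Rubinstein, A., Singer, Y.: An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In: Proc. STOC (2019)
18. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348** (2005) 357–365
19. Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. **42** (2013) 265–304
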